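# Generalized Phase Pressure Control Can Be Unstable: Counterexamples and a Short Proof for a Corrected Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A stability guarantee is a main reason to prefer pressure-based traffic signal control to other heuristics. Liao, Mei, Zhang and Chen (2025) state that their generalized phase pressure (G2P) control stabilizes every feasible demand. That theorem is false, so it has no proof at its stated strength. In this paper, we (1) give a counterexample at a single intersection, for every finite effective range; (2) give a two-intersection counterexample that persists without queue truncation; (3) prove the full stability conclusion for a corrected pressure, using one short drift estimate; and (4) determine, up to a constant factor, the capacity margin that the original rule needs at an isolated intersection.

## 1. Introduction

A traffic signal divides green time among competing streams of vehicles. A basic requirement is that queues stay bounded on average whenever some division of green time could carry the demand. Max-pressure control meets this requirement by comparing upstream and downstream queues (Varaiya, 2013).

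G2P control (Liao et al., 2025) changes the comparison. Upstream, it counts only vehicles near the stop line. Downstream, it adds all queues on the receiving road, without turn probabilities. Theorem 1 of that paper asserts that the stability guarantee survives. The assertion meets two obstacles:

1. Once a queue extends beyond the effective range, further growth does not raise its pressure.
2. A vehicle joins one downstream queue but is charged for all of them. Every occupied signalized lane can therefore have negative pressure at the same time.

Our contributions are the following.

1. We show that each obstacle alone refutes the assertion, under every tie-breaking rule and starting from an empty network (Theorem 1).
2. We correct the pressure and prove stability for every network and every feasible demand (Theorem 2). One estimate replaces the four lemmas of the original argument. The corrected rule requires turn probabilities, which G2P was designed to avoid.
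3. We prove that unchanged G2P is stable at an isolated intersection once the capacity margin exceeds a constant times $1/m$, where $m$ is the number of vehicles that fit in the effective range (Theorem 3). This order is sharp.

## 2. Background

### 2.1 Preliminaries

We use the store-and-forward model of Liao et al., with shorter notation.

**Traffic network.** Lanes of one road with the same turning direction form a *lane set*. We number the lane sets of entry and internal roads $1,\dots,n$ and identify each with its turn movement. Let $O(i)$ be the collection of lane sets on the road that movement $i$ enters. Exit roads hold no queue, so $O(i)=\emptyset$ for movements into them. Traffic drives on the right.

**Turn probability.** Each vehicle leaving $i$ independently joins $j\in O(i)$ with probability $P_{ij}$. All other entries of $P$ are zero. Every vehicle eventually exits, so $(I-P)^{-1}=\sum_{k\ge0}P^k$ exists and is nonnegative.

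**Traffic signal phase.** Each intersection has the eight standard phases (Zheng et al., 2019). A phase serves two opposing through movements, two opposing left turns, or the through and left movements of one approach. An *admissible control* $A\in\{0,1\}^n$ selects one phase at each intersection.

Right turns belong to no phase and, as usual, are always green. If they were always red, no demand would satisfy Definition 1 below. Our first counterexample has no right-turning traffic, so it also applies if right turns are omitted from the model.

**Queue dynamics.** Let $Q_i(t)$ be the queue at the start of period $t$, with $Q(1)$ fixed, and write $|Q|=\sum_iQ_i$. In each period,
$$D_i=\min(C_iA_i,\;Q_i)$$
vehicles leave lane set $i$ and are routed by $P$. Then $a_i$ external vehicles join it, where $a_i=0$ off the entry roads.

The vectors $(C,a)$ are bounded, nonnegative and integer-valued. They are identically distributed over time and independent of the past and of the routing. Their means are $c_i=\mathbb EC_i>0$ and $d_i=\mathbb Ea_i$.

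Let $\mathbb E_t$ denote expectation given the history up to and including the choice of $A(t)$. The increment $\Delta=Q(t+1)-Q(t)$ satisfies
$$\mathbb E_t\Delta=d-(I-P^\top)\,\mathbb E_tD. \tag{1}$$
Fix $b$ such that $C_i\le b$ and $|\Delta_i|\le b$ always hold, and put $B=\tfrac32nb^2$.

### 2.2 Related Work

Pressure control and its quadratic drift analysis are due to Tassiulas and Ephremides (1992). Wongpiromsarn et al. (2012) and Varaiya (2013) adapted them to traffic signals. The argument of Liao et al. follows Varaiya's, and the proof in the recent review of Al Asif et al. (2026) quotes Varaiya's drift inequality.

The closest predecessor of our corrected rule is the BP\* controller in Gregoire et al. (2014), which is essentially our local rule with $\gamma=1$. That paper also finds by simulation that a different controller without turn probabilities loses capacity. Nonlinear queue weights are well established; see Leonardi (2014). Giaccone et al. (2007) prove a tradeoff between throughput and buffer size, similar in spirit to Theorem 3.

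We do not claim the drift method as new. Comparing with a slightly larger demand is a standard device (Georgiadis et al., 2006), and here it removes the need to bound queues in terms of pressures. Our projected rule draws on Meyn's effective cost and $h$-MaxWeight policies (Meyn, 2007; 2009). Our first counterexample reads unused service from the drift of a square, a technique used by Eryilmaz and Srikant (2012). We know of no earlier refutation of the G2P theorem.

We address three questions. **RQ1:** Does G2P stabilize every feasible demand? **RQ2:** Which correction has that guarantee and a short proof? **RQ3:** What can be guaranteed for G2P itself?

## 3. Method

We first recall G2P, then define the corrected rule, and finally state the stability results.

### 3.1 Generalized Phase Pressure Control

**Truncated queue length.** Queues are packed from the stop line. If $m_i\ge1$ vehicles of lane set $i$ fit in the effective range, its truncated and residual queues are
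$$Q_i^+=\min(Q_i,m_i),\qquad Q_i^-=Q_i-Q_i^+ .$$

**G2P control.** At each intersection, G2P selects a phase $s$ maximizing $\sum_{i\in s}p_i$, where
$$p_i=Q_i^+-\sum_{j\in O(i)}Q_j. \tag{2}$$

### 3.2 Corrected Pressure

We discount the residual queue by a factor $\gamma\in[0,1]$ and restore the turn probabilities. Write $x_+=\max(x,0)$. For real $x$, define
$$h_i(x)=\min(x,m_i)+\gamma(x-m_i)_+,\qquad H_i(x)=\int_0^xh_i(s)\,ds .$$
Thus $h_i(Q_i)=Q_i^++\gamma Q_i^-$. Given a vector $X$, set
$$g_i=h_i(X_i),\qquad w=(I-P)g. \tag{3}$$
We call $w_i$ the corrected pressure of movement $i$. There are two choices of $X$.

**Local rule.** Take $X=Q$. Each intersection then needs only its own queues and those immediately downstream.

**Projected rule.** Take $X=Q+(I-P^\top)y$, where $y\in[0,\infty)^n$ minimizes $\sum_iH_i(X_i)$. This amounts to moving $y_i$ vehicles back across movement $i$, in the calculation only. It requires a network-wide convex minimization.

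### 3.3 Algorithm

**Algorithm 1 (corrected pressure control).** In each period:

1. Compute $w$ from (3).
2. At each intersection, select a phase $s$ maximizing $\sum_{i\in s}c_i(w_i)_+$.
3. Hold at red every movement with $w_i<0$, including right turns.

Step 3 uses an option absent from the eight-phase scheme. Under the projected rule it never applies, so that rule uses only admissible controls.

### 3.4 Stability Analysis

**Flow conservation.** The mean flows satisfy $f=d+P^\top f$, so $f=(I-P^\top)^{-1}d$.

**Definition 1.** A demand $d$ is *feasible* if some sequence of admissible controls satisfies
$$c_i\liminf_{T\to\infty}\frac1T\sum_{t=1}^TA_i(t)>f_i\qquad\text{for all } i.$$

Call $\varepsilon>0$ a *margin* of $d$ if some convex combination $\bar A$ of admissible controls satisfies
$$c_i\bar A_i\ge f_i^\varepsilon\quad\text{for all } i,\qquad\text{where } f^\varepsilon=(I-P^\top)^{-1}(d+\varepsilon\mathbf 1). \tag{4}$$
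A demand is feasible exactly when it has a margin. In one direction, average the sequence over a long finite horizon and take $\varepsilon$ small. In the other, use the controls with the frequencies that define $\bar A$, and note that $f^\varepsilon\ge f+\varepsilon\mathbf 1$.

**Definition 2.** A policy is *stabilizing* if
$$\sup_{T\ge1}\frac1T\sum_{t=1}^T\mathbb E|Q(t)|<\infty .$$

Theorem 1 of Liao et al. states that G2P is stabilizing for every feasible demand. In all results below, ties may be broken by any rule, including a randomized or history-dependent one.

**Theorem 1 (G2P is not always stabilizing).** In each of the following settings there is a feasible demand for which, under G2P and from an empty network, $\mathbb E|Q(t)|$ grows linearly in $t$.

- **(a)** An isolated intersection with one lane per movement, $C_i\equiv4$, and $m_i=m$, for any integer $m\ge1$. The demand has margin $1/(16(m+2))$.
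- **(b)** A network of two intersections with $C_i\equiv c$, for any integer $c\ge13$. Here $Q_i^+$ in (2) may be any quantity in $[0,Q_i]$, including $Q_i$ itself. The demand does not depend on $c$, so it can be an arbitrarily small fraction of capacity.

*Proof.* See Appendix A.

**Theorem 2 (full stability of the corrected rule).** Let $0<\gamma\le1$. Algorithm 1, with either choice of $X$, is stabilizing on every network for every feasible demand. If $\varepsilon$ is a margin, then
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|Q(t)|\le\frac{B}{\gamma\varepsilon}.$$
The projected rule never holds a movement at red in Step 3.

*Proof.* See Appendix B.

**Theorem 3 (what remains true).** Let $m=\min_im_i$, and let the demand have margin $\varepsilon$.

- **(a)** At an isolated intersection, unchanged G2P is stabilizing if $\varepsilon>B/(\alpha m)$, where $\alpha=\min_ic_i/\max_ic_i$. Without truncation, it is stabilizing there for every feasible demand.
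- **(b)** On every network, the local rule with $\gamma=0$, which reads only truncated queues, is stabilizing if $\varepsilon>B/m$.

*Proof.* See Appendix C.

Consider the intersection of Theorem 1(a) with at most three arrivals per lane per period. There $n=12$, $b=4$ and $\alpha=1$. A margin above $288/m$ suffices, while a margin of $1/(16(m+2))$ does not. The order $1/m$ is therefore sharp.

### 3.5 Where the Original Argument Fails

Three steps in Appendix A of Liao et al. are invalid.

1. Their Lemmas 2 and 4 treat $Q^-$ as linear in $Q$, and Lemma 2 infers that $\sum_i|p_i|$ is at least a constant times the size of $Q$. At an isolated intersection, however, $0\le p_i\le m_i$ however large $Q$ is.
2. Their drift expansion charges a departing vehicle with $\sum_{j\in O(i)}Q_j$. By (1), the correct charge is $\sum_jP_{ij}Q_j$.
3. Their Lemmas 2 and 4 use the selected phase as a maximizer for the weights $c_ip_i$ and $c_iQ_i^-$, although G2P maximizes for the weights $p_i$. Lemma 2 also lowers green shares freely, which requires the holds of Step 3.

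## 4. Conclusions

G2P does not stabilize every feasible demand, with or without truncation [**RQ1**]. A corrected pressure has the full guarantee, and one drift estimate proves it [**RQ2**]. At an isolated intersection, the original rule needs a margin of order $1/m$, and such a margin suffices [**RQ3**].

These results do not bear on the travel times that Liao et al. measured in simulation. We have not characterized the larger networks on which unchanged G2P is stable.

# Appendix

## A. Proof of Theorem 1

### A.1 One intersection

Put $M=m+2$ and $\varepsilon=1/(16M)$. Only the through lanes from the north, south and west receive traffic; call them $N$, $S$ and $W$. Their arrivals are independent. Each of $a_N,a_S$ is uniform on $\{1,3\}$, and $a_W\in\{1,2\}$ has mean $2-4\varepsilon$.

**Feasibility.** Give the north–south through phase the share $(2+\varepsilon)/4$ and the east–west through phase the share $(2-3\varepsilon)/4$. Give each of the two phases of opposing left turns the share $\varepsilon/4$. These shares sum to one and satisfy (4).

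**Bound on $Q_N$ and $Q_S$.** All outgoing roads are exits, so $p_i=\min(Q_i,m)$. From period 2 onward, both $N$ and $S$ are nonempty.

If $Q_N\ge m$, the phase $\{N,S\}$ therefore has pressure at least $m+1$. Every other phase contains at most one of $N,S,W$, and so has pressure at most $m$. Hence $N$ is served, and its next queue is at most $\max(Q_N-1,3)$. If $Q_N<m$, its next queue is at most $m+2$. By induction and symmetry,
$$Q_N(t)\le M,\qquad Q_S(t)\le M\qquad\text{for all } t. \tag{5}$$

**Bound on unused service.** Keeping both queues this short forces G2P to waste green time. Let $G=1-A_W$. Lanes $N$ and $S$ can be green only when $G=1$, so
$$U_N=4G-D_N\ge0,\qquad U_S=4G-D_S\ge0 .$$
Put $U=U_N+U_S$ and $Z=Q_N-Q_S$. Then $|Z|\le M$, and
$$Z(t+1)=Z(t)+(U_N-U_S)+(a_N-a_S).$$
The last term has mean $0$ and variance $2$, and is independent of the others. Hence
$$\mathbb EZ(t+1)^2\ge\mathbb EZ(t)^2-2M\,\mathbb EU(t)+2 .$$
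Summing over $t\le T$ and using $Z(T+1)^2\le M^2$ gives
$$\sum_{t=1}^T\mathbb EU(t)\ge\frac TM-\frac M2 .$$

**Growth of $Q_W$.** By (5), the expected number of departures from $N$ and $S$ in the first $T$ periods is at least $4T-2M$. Since $8G=D_N+D_S+U$,
$$8\sum_{t=1}^T\mathbb EG(t)\ge4T+\frac TM-\frac{5M}2 .$$
Finally, $D_W\le4(1-G)$, so
$$\mathbb EQ_W(T+1)\ge\Big(2-\frac1{4M}\Big)T-4T+4\sum_{t=1}^T\mathbb EG(t)\ge\frac{T}{4M}-\frac{5M}4 .\qquad\blacksquare$$

### A.2 Two intersections

Place intersection $v$ north of intersection $u$, and join them by the three one-way roads in the table. Roads $R_0$ and $R_1$ form a ring, and $R_2$ crosses its middle. All other incoming roads are entries, and all other outgoing roads are exits.

| Road | Leaves | Enters | Fed by a right turn from | Arrivals per period | Lane these vehicles join |
|---|---|---|---|---|---|
| $R_0$ | west side of $v$ | west side of $u$ | north entry of $v$ | exactly 4 | through (to $R_1$) or left (to $R_2$), each with probability $1/2$ |
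| $R_1$ | east side of $u$ | east side of $v$ | south entry of $u$ | exactly 3 | through (to $R_0$) |
| $R_2$ | north side of $u$ | south side of $v$ | east entry of $u$ | exactly 3 | left (to $R_0$) |

Call the four lanes in the last column *loaded*. A vehicle leaving a loaded lane joins the right-turn lane of its next road, which leads to an exit. This specifies $P$ on the lanes that carry traffic. On any remaining movement into an internal road, let $P$ also select the right-turn lane. Every vehicle exits after three movements.

**Feasibility.** Signalized flows are at most $3$, and right-turn flows are at most $6$. Cycling through the eight phases gives each signalized movement the share $1/4$. Since $c/4>3$ and $c>6$, the demand is feasible.

**An event of positive probability.** The entering right turns are always green. By time $k+2$, exactly $k$ batches from each entry have therefore reached the loaded lanes. Let $S_k$ count the through vehicles among the $4k$ that entered $R_0$ in this way, and define
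$$\mathcal E=\{\,|S_k-2k|<k\text{ for all }k\ge1\,\}.$$
By the strong law of large numbers, there is an integer $k_0\ge1$ such that, with positive probability, $|S_k-2k|<k+k_0$ for all $k\ge0$. The first $k_0$ batches all split evenly with probability $(3/8)^{k_0}$. Applying the preceding statement to the later batches, which are independent of these, gives $\Pr(\mathcal E)>0$.

**Gridlock on $\mathcal E$.** The loaded lanes are empty at times 1 and 2. Let $k\ge1$, and suppose that no vehicle has left them before time $k+2$. Their queues are then $S_k$, $4k-S_k$, $3k$ and $3k$. Since $Q_i^+\le Q_i$, their pressures are at most
$$S_k-3k,\qquad k-S_k,\qquad -k,\qquad -k,$$
respectively. On $\mathcal E$ all four are negative. Every other signalized lane is empty and has pressure at most zero. Thus every phase containing a loaded lane has negative pressure.

Each intersection also has a phase of pressure zero. At $u$ take the through and left movements from the east, and at $v$ take those from the west. These lanes are empty and lead to exits. So G2P serves no loaded lane, and the induction continues. Consequently,
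$$\mathbb E|Q(k+2)|\ge10k\Pr(\mathcal E)\qquad\text{for all }k\ge1.\qquad\blacksquare$$

## B. Proof of Theorem 2

Let $V(Q)=\sum_iH_i(X_i)\ge0$, and write $V_t=V(Q(t))$.

### B.1 The local rule

**Lemma 1.** Run Algorithm 1 with $X=Q$ and any 1-Lipschitz functions $h_i:[0,\infty)\to[0,\infty)$ satisfying $h_i(0)=0$. If $\varepsilon$ is a margin, then
$$\mathbb E_tV_{t+1}-V_t\le B-\varepsilon\sum_ig_i. \tag{6}$$

**Proof.** The assumptions on $h_i$ give
$$V(Q+\Delta)\le V(Q)+g\cdot\Delta+\tfrac12\sum_i\Delta_i^2,\qquad w_i\le Q_i. \tag{7}$$
The unused service $C_iA_i-D_i$ lies in $[0,b]$ and vanishes unless $Q_i<b$. Hence $w_i(C_iA_i-D_i)\le b^2$. By (1) and (7),
$$\mathbb E_tV_{t+1}-V_t\le\tfrac12nb^2+g\cdot d-w\cdot\mathbb E_tD\le B+g\cdot d-\sum_ic_iA_iw_i .$$
By Steps 2 and 3, the last sum is the maximum of $\sum_ic_iA_i'(w_i)_+$ over admissible controls $A'$. A maximum is at least any average, so (4) gives
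$$\sum_ic_iA_iw_i\ \ge\ \sum_ic_i\bar A_i(w_i)_+\ \ge\ w\cdot f^\varepsilon\ =\ g\cdot(d+\varepsilon\mathbf 1).$$
Substituting proves (6). $\blacksquare$

For the functions of Section 3.2 we have $\sum_ig_i\ge\gamma|Q|$. Taking expectations in (6) and summing over $t\le T$ yields
$$\frac1T\sum_{t=1}^T\mathbb E|Q(t)|\le\frac{B+V_1/T}{\gamma\varepsilon}. \tag{8}$$
This proves Theorem 2 for the local rule.

### B.2 The projected rule

The argument above used the choice of $X$ only through (7) and the bound $\sum_ig_i\ge\gamma|Q|$. We check these for the projected rule.

A minimizer $y$ exists because $I-P^\top$ is invertible and each $H_i$ is continuous and tends to infinity in both directions. The derivative of the objective with respect to $y_i$ is $w_i$. At the minimum, therefore,
$$w_i\ge0,\qquad w_iy_i=0 .$$
In particular, Step 3 never applies. Also $g=(I-P)^{-1}w\ge0$, and hence $X\ge0$.

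Using the same $y$ at $Q+\Delta$ gives $V(Q+\Delta)\le\sum_iH_i(X_i+\Delta_i)$. Since each $h_i$ is 1-Lipschitz, the first part of (7) follows.

If $w_i>0$, then $y_i=0$, and so
$$w_i\le g_i\le X_i=Q_i-(P^\top y)_i\le Q_i .$$
This proves the second part of (7), which is trivial when $w_i=0$.

Finally, the rows of $P$ sum to at most one, so $\sum_iX_i\ge|Q|$. Therefore $\sum_ig_i\ge\gamma\sum_iX_i\ge\gamma|Q|$, and (8) holds. $\blacksquare$

## C. Proof of Theorem 3

Apply Lemma 1 with $h_i(x)=\alpha_i\min(x,m_i)$, and put $\alpha=\min_i\alpha_i$. For (b), take $\alpha_i=1$. For (a), take $\alpha_i=(\min_jc_j)/c_i$. In that case $P=0$ and $c_iw_i=(\min_jc_j)\,Q_i^+\ge0$, so Algorithm 1 is exactly G2P.

Without truncation, use $h_i(x)=\alpha_ix$ instead. Then $\sum_ig_i\ge\alpha|Q|$, and (8) holds with $\alpha$ in place of $\gamma$.

With truncation, put
$$\delta=\varepsilon\alpha m-B>0,\qquad v_0=\tfrac12nm^2,\qquad J=b\sum_im_i .$$
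If some $Q_i\ge m$, the drift in (6) is at most $-\delta$. Otherwise $V_t\le v_0$ and the drift is at most $B$. Moreover, $|V_{t+1}-V_t|\le J$ because $0\le h_i\le m_i$. In both cases,
$$\mathbb E_tV_{t+1}^2-V_t^2\le2V_t\,(\mathbb E_tV_{t+1}-V_t)+J^2\le-2\delta V_t+2(B+\delta)v_0+J^2 .$$
Taking expectations and summing shows that $\frac1T\sum_{t=1}^T\mathbb EV_t$ is bounded in $T$.

Since $H_i(x)\ge\alpha(mx-m^2/2)$ for $x\ge0$, we have $\alpha m|Q(t)|\le V_t+v_0$. The policy is therefore stabilizing. $\blacksquare$
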